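# On When Sparsity Alone Suffices for Learning Linear DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Directed Acyclic Graph (DAG) can sometimes be learned by maximizing a sparsity-penalized Gaussian likelihood over all directed graphs, with no acyclicity constraint. Ng, Ghassami, and Zhang proved this for DAGs without triangles, under generalized faithfulness and a further assumption on edge counts. In this paper, we find the exact condition. Under generalized faithfulness alone, sparsity suffices if and only if the true DAG has no covered edge whose endpoints share a parent. For an arbitrary DAG, we determine exactly which nodes can lie on a cycle of a global minimizer, and we convert every minimizer into a DAG Markov equivalent to the truth in polynomial time. The results hold for the edge count and for a class of continuous penalties. In a sparse Erdős–Rényi DAG of any size, fewer than two nodes on average can lie on such cycles. We also show that ordinary faithfulness is not enough, even without triangles.

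## 1 Introduction

Score-based structure learning has to search a very large space of graphs, and the requirement of acyclicity is one of its main difficulties. NOTEARS [16] expresses this requirement as a smooth equality constraint. Ng, Ghassami, and Zhang [10] replaced the constraint by a penalty in their method GOLEM, and asked when the penalty is needed at all. Their main theorem states that sparsity alone suffices if the skeleton of the true DAG has no triangle. This excludes most graphs of moderate density, and the theorem does not say where cycles may appear when triangles are present.

Two lines of work are close to this question. The first keeps a hard DAG constraint. In that setting, Deng et al. [4] proved consistency with nonconvex penalties, and Jin et al. [7] showed that the $\ell_1$ penalty is inconsistent.

The second line allows cycles. Ghassami et al. [6] studied equivalence of directed graphs through Givens rotations, and Johnson and Semnani [8] gave a sufficient condition for it through characteristic imsets. Améndola et al. [1] studied model dimension and equivalence for graphs without 2-cycles. Khorasani et al. [9] recently proved consistency up to quasi equivalence, allowing both cycles and latent variables. These results place the estimate in an equivalence class, but do not characterize the DAGs whose class is free of sparsest cyclic members.

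In this work, we settle that question. The search space consists of all directed graphs, including those with 2-cycles. Our contributions are:

- We replace the triangle assumption by a necessary and sufficient condition that can be read off the true DAG (Theorem 1). The assumption of [10] on edge counts is not needed.
- For every DAG, we determine exactly the nodes that lie on a cycle of some minimizer, and we recover the Markov equivalence class from any minimizer (Theorem 2). An arbitrarily small penalty on 2- and 3-cycles removes all cyclic minimizers (Corollary 1).
- We show that sparsity alone can fail under ordinary faithfulness, and that a soft DAG penalty repairs the failure (Proposition 1).
- We bound how often, and on how many nodes, cycles occur for random DAGs (Proposition 2).

Section 2 recalls the model and the results of [10]. Section 3 states our main results, Section 4 describes the post-processing step, and Section 5 treats random graphs. Proofs are in the appendices.

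## 2 Background

### 2.1 Linear DAG Model

Directed graphs have node set $\{1,\dots,d\}$ and no self-loops. We write $\mathrm{pa}(j)$ for the parents of $j$ and $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$ for its family. The set $\mathrm{An}(S)$ of ancestors of $S$ includes $S$.

The data are $n$ i.i.d. samples from $X=B^{*\mathsf T}X+N$, where $B^*$ is supported on a DAG $G^*$ with $s$ edges. The noise variables are independent and centered, with positive, possibly unequal variances. They may be Gaussian, but we only use that their fourth moments are finite. Let $\Theta^*$ be the precision matrix of $X$. Throughout, $d$ is fixed, and *asymptotically* means with probability tending to one as $n\to\infty$.

For a directed graph $H$, let $L(H)$ be the space of $d\times d$ matrices $Q$ whose $j$-th column $Q_j$ is supported in $\mathrm{fa}_H(j)$ for each $j$. Writing $Q=(I-B)\Omega^{-1/2}$, where $\Omega$ is the noise covariance, the precision matrices generated by $H$ form the set
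$$\Theta(H)=\{QQ^{\mathsf T}: Q\in L(H)\text{ is invertible with positive diagonal}\}.$$
Let $\mathcal V(H)$ be its Zariski closure, that is, the common zero set of all polynomials vanishing on $\Theta(H)$.

### 2.2 The GOLEM Method

For unequal noise variances, GOLEM uses the Gaussian profile likelihood
$$\mathcal L(B;\mathbf x)=\frac12\sum_{j=1}^d\log\sum_{k=1}^n\big(x_j^{(k)}-B_j^{\mathsf T}x^{(k)}\big)^2-\log|\det(I-B)|.$$
It adds a sparsity penalty and a multiple of $h(B)=\operatorname{tr}(e^{B\circ B})-d$. The theory in [10] measures sparsity by the number of edges, while the implementation uses the $\ell_1$ norm.

Theorem 1 of [10] states that, without $h$, the estimate is asymptotically a DAG quasi equivalent to $G^*$. It makes three assumptions:

1. $\Theta^*$ is generalized faithful (g-faithful): it satisfies no hard distributional constraint beyond those imposed by $G^*$.
2. No graph with at most $s$ edges imposes a proper subset of these constraints, and no graph with fewer edges imposes the same set.
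3. The skeleton of $G^*$ has no triangle.

Corollary 1 of [10] drops the third assumption by adding the DAG penalty.

## 3 Exact Asymptotic Role of Sparsity and DAG Constraints

We study the global minimizers, over all $B$ with zero diagonal and $I-B$ invertible, of
$$\mathcal S(B;\mathbf x)=\mathcal L(B;\mathbf x)+\lambda_n\sum_{i\ne j}\rho_n(|B_{ij}|).\tag{1}$$
We require $\rho_n(0)=0$ and, for some $\tau_n>0$,
$$\min\{1,t/\tau_n\}\le\rho_n(t)\le1,\qquad \lambda_n\to0,\quad n\lambda_n\to\infty,\quad \tau_n\to0,\quad \tau_n=o(\sqrt n\,\lambda_n).\tag{2}$$
This covers the edge count $\rho_n(t)=\mathbf 1\{t\ne0\}$, and hence the BIC-type score with $\lambda_n=(\log n)/(2n)$. With the same $\lambda_n$ and $\tau_n=n^{-1/2}$, it also covers the capped $\ell_1$ penalty $\min\{1,t/\tau_n\}$ and the minimax concave penalty $1-(1-t/\tau_n)_+^2$. Penalties of the latter kind were used under a hard DAG constraint in [4]. The graph of a minimizer is its exact support, without thresholding.

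Our two theorems need one assumption.

**Assumption 1.** *If $H$ is a directed graph with at most $s$ edges and $\Theta^*\in\Theta(H)$, then $\mathcal V(G^*)\subseteq\mathcal V(H)$.*

This is g-faithfulness restricted to the polynomial constraints of graphs with at most $s$ edges. A formulation of this kind appears in [9]. It holds for almost all parameters of $G^*$, because each of the finitely many $H$ with $\mathcal V(G^*)\not\subseteq\mathcal V(H)$ excludes at most a proper algebraic set of parameters.

### 3.1 When Sparsity Alone Suffices

An edge $i\to j$ of a DAG is *covered* if $\mathrm{pa}(j)=\mathrm{fa}(i)$ [2].

**Definition 1 (Covered Triangle).** *A covered triangle consists of a covered edge $i\to j$ and a parent of $i$.*

**Theorem 1.** *Suppose that Assumption 1 holds. Then, asymptotically:*

*(a) If $G^*$ has no covered triangle, the graphs of the global minimizers of (1) are exactly the DAGs Markov equivalent to $G^*$.*

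*(b) If $G^*$ has a covered triangle, some global minimizer of (1) is cyclic.*

Every triangle-free DAG falls under (a), so Theorem 1 contains the main theorem of [10]. Part (b) shows that the class cannot be enlarged.

The new class has no forbidden induced subgraph. Indeed, take any DAG and give each node a new parent of its own. No original edge remains covered, and the new nodes have no parents, so there is no covered triangle. In particular, arbitrarily large cliques are allowed.

### 3.2 General DAGs

A covered triangle can create cycles that extend beyond the triangle itself. The next definition describes how far they reach.

**Definition 2 (Raised Path).** *An edge $i\to j$ of a DAG is nested if $\mathrm{pa}(j)\subseteq\mathrm{fa}(i)$. A raised path is a path $i_0\to\cdots\to i_m$ of $m\ge1$ nested edges such that*
$$|\mathrm{pa}(i_t)|>|\mathrm{pa}(i_0)|\ge1\qquad(t=1,\dots,m).$$
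*Let $Z_0(G)$ be the set of nodes on raised paths of $G$. Let $Z(G)$ be the union of $Z_0(D)$ over all DAGs $D$ Markov equivalent to $G$.*

The raised paths with one edge are exactly the covered edges of covered triangles, and every raised path begins with such an edge.

**Theorem 2.** *Let $G^*$ be any DAG, and suppose that Assumption 1 holds. Then, asymptotically:*

*(a) Every DAG Markov equivalent to $G^*$ is the graph of a global minimizer of (1).*

*(b) From the graph $H$ of any global minimizer, the procedure of Section 4 computes a DAG $D$ Markov equivalent to $G^*$. Each node on no cycle of $H$ has the same parents and incoming weights in the minimizer as in the maximum likelihood fit of $D$.*

*(c) A node lies on a cycle of some global minimizer if and only if it belongs to $Z(G^*)$.*

Part (c) depends on rank constraints as well as conditional independences. Appendix A gives a cyclic graph that has the same d-separations as $G^*$ and a cycle through a node outside $Z(G^*)$.

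The set $Z(G)$ can be found from the raised paths of $G$ itself. Let $Z_1(G)$ consist of $Z_0(G)$ and every node that is the only parent of the first node of a raised path.

**Lemma 1.** *$Z(G)$ consists of $Z_0(G)$ and those nodes of $Z_1(G)$ that have no parent in some DAG Markov equivalent to $G$. In particular, $Z(G)$ is empty if and only if $G$ has no covered triangle.*

Under Assumption 1, the DAG penalty therefore only breaks ties. It can be arbitrarily weak, and it needs to detect only short cycles.

**Corollary 1.** *Suppose that Assumption 1 holds, and let $\mu_n>0$ be any sequence. Add to (1) either $\mu_nh(B)$ or*
$$\mu_n\operatorname{tr}\big((B\circ B)^2+(B\circ B)^3\big).$$
*Then, asymptotically, the graphs of the global minimizers are exactly the DAGs Markov equivalent to $G^*$.*

Theorems 1 and 2 and Corollary 1 are proved in Appendix B, and Lemma 1 in Appendix C.

### 3.3 With Ordinary Faithfulness

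Ordinary faithfulness only asks that the vanishing partial correlations be those given by d-separation in $G^*$. Under this assumption the DAG penalty does more than break ties.

**Proposition 1.** *Let the sparsity penalty in (1) be the edge count.*

*(a) For every $m=2^r\ge4$, there is a triangle-free DAG with $2m$ nodes and $m^2$ edges, and a Gaussian distribution faithful to it, such that asymptotically every global minimizer of (1) is cyclic and has at most $m(r+1)$ edges.*

*(b) Let $\Theta^*$ be faithful to an arbitrary DAG $G^*$. If $\mu_nh(B)$ is added to (1) with $\mu_n/\lambda_n\to\infty$, then asymptotically every global minimizer is a DAG Markov equivalent to $G^*$.*

The proof is in Appendix D.

## 4 Post-Processing

Call two nodes $i,j$ *linked* in $H$ if both belong to $\mathrm{fa}_H(k)$ for some $k\in\mathrm{An}_H(\{i,j\})$. These are the pairs joined by a real or virtual edge in the sense of Richardson [12]. We build $D$ by treating each strongly connected component $K$ of $H$ as follows.

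1. Let $P$ be the set of nodes outside $K$ with a child in $K$.
2. Let $\Gamma$ be the undirected graph on $P\cup K$ that joins all linked pairs and all pairs within $P$.
3. Order $P\cup K$ by maximum cardinality search: list $P$ first, then repeatedly append a node with the most listed neighbors in $\Gamma$, breaking ties arbitrarily.
4. For $k\in K$, let $\mathrm{pa}_D(k)$ be the set of earlier neighbors of $k$ in $\Gamma$.

The procedure runs in polynomial time and does not use the data. It differs from the post-processing in [10], which deletes the weakest edges. Deletion cannot turn a cyclic global minimizer of (1) into a correct DAG, because under Assumption 1 the minimizer asymptotically has exactly $s$ edges (Lemma 3).

## 5 Random Graphs

In an Erdős–Rényi DAG, each edge $i\to j$ with $i<j$ is present independently with probability $\pi$.

**Proposition 2.** *For every $d$ and every $0<\pi\le1/4$,*
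$$\Pr(G^*\text{ has a covered triangle})\le\frac1{2(1-\pi)(2-\pi)},\qquad \mathbb E\,|Z(G^*)|<1.6.$$

The proof is in Appendix E.

Consider the ER4 graphs used in [10], for which $\pi=8/(d-1)$. As $d\to\infty$, the probability of having no triangle tends to $e^{-256/3}$, by the Poisson limit for triangle counts [5]. In contrast, the condition of Theorem 1(a) holds with probability above $0.71$ for every $d\ge100$. Moreover, by Theorem 2, every minimizer agrees with a correct DAG outside a set of fewer than two nodes on average.

## 6 Conclusion

We determined when a sparsity-penalized likelihood learns a linear DAG without an acyclicity constraint. For generic parameters, covered triangles are the only obstruction, and raised paths describe exactly where cycles can appear. These cycles can be removed by post-processing or by a small penalty on short cycles. Our results concern global minimizers at fixed $d$ and do not apply to the $\ell_1$ penalty. Finite-sample rates and guarantees for local optimization are not addressed here.

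## References

[1] C. Améndola, P. Dettling, M. Drton, F. Onori, and J. Wu. Structure learning for cyclic linear causal models. *UAI*, 2020.

[2] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

[3] T. Claassen and J. M. Mooij. Establishing Markov equivalence in cyclic directed graphs. *UAI*, 2023.

[4] C. Deng, K. Bello, P. Ravikumar, and B. Aragam. Markov equivalence and consistency in differentiable structure learning. arXiv:2410.06163, 2024.

[5] P. Erdős and A. Rényi. On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.*, 5:17–61, 1960.

[6] A. Ghassami, A. Yang, N. Kiyavash, and K. Zhang. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *ICML*, 2020.

[7] K. Jin, I. Ng, K. Zhang, and B. Huang. Revisiting differentiable structure learning: Inconsistency of $\ell_1$ penalty and beyond. arXiv:2410.18396, 2024.

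[8] J. Johnson and P. Semnani. Characteristic imsets for cyclic linear causal models and the Chickering ideal. arXiv:2506.13407, 2025.

[9] S. Khorasani, A. Najar, S. Salehkaleybar, and N. Kiyavash. Differentiable structure learning for cyclic linear Gaussian models with latent confounders. arXiv:2609.38618, 2026.

[10] I. Ng, A. Ghassami, and K. Zhang. On the role of sparsity and DAG constraints for learning linear DAGs. *NeurIPS*, 2020.

[11] G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7(1):e183, 2018.

[12] T. Richardson. A polynomial-time algorithm for deciding Markov equivalence of directed cyclic graphical models. *UAI*, 1996.

[13] P. Spirtes. Directed cyclic graphical representations of feedback models. *UAI*, 1995.

[14] R. E. Tarjan and M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM J. Comput.*, 13(3):566–579, 1984.

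[15] T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

[16] X. Zheng, B. Aragam, P. Ravikumar, and E. P. Xing. DAGs with NO TEARS: Continuous optimization for structure learning. *NeurIPS*, 2018.

## Appendix A: An Example of Raised Paths

Let $\mathrm{pa}(x)=P$, $\mathrm{pa}(y)=P\cup\{x\}$, and $\mathrm{pa}(z)=\{x,y\}$.

First let $P=\{a\}$, where $a$ has two nonadjacent parents. Then $x\to y\to z$ is raised, so some minimizer has a cycle through $z$. This happens although $z$ has parents $\{x,y\}$ and no children in every Markov equivalent DAG.

Next let $P=\{a,a'\}$, where $a$ and $a'$ have no parents. Now $Z(G^*)=\{x,y\}$, so no minimizer has a cycle through $z$. Yet the graph with edges $a\to x$, $a'\to x$ and the cycle $x\to z\to y\to x$ has the same d-separations as $G^*$. In both graphs, $a$ and $a'$ are separated only by the empty set, each is separated from $z$ exactly by the sets containing $\{x,y\}$, and no other pair can be separated.

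## Appendix B: Proofs of Theorems 1 and 2

We use three published results.

**(F1)** [13] For any directed graph $H$, the partial correlation of $i$ and $j$ given $S$ vanishes on all of $\Theta(H)$ if and only if $S$ d-separates $i$ and $j$ in $H$. Equivalently, $S$ separates $i$ and $j$ in the moral graph of $A=\mathrm{An}_H(\{i,j\}\cup S)$. This graph joins two nodes whenever both lie in $\mathrm{fa}_H(k)$ for some $k\in A$.

**(F2)** [2, 15] Two DAGs are Markov equivalent if and only if they have the same skeleton and unshielded colliders. This holds if and only if they are connected by a sequence of covered edge reversals.

**(F3)** [14] In any maximum cardinality search order of a chordal graph, the earlier neighbors of each node form a clique. Such an order may begin with any clique.

### B.1 Reduction to Sparsest Factors

The set $\mathcal V(H)$ is the Zariski closure of a polynomial image of $L(H)$. It is therefore irreducible, of dimension at most $d+|E(H)|$. For a DAG $G$, this bound is attained, by uniqueness of the Cholesky factor. Also, $\Theta(G)$ is cut out of the positive definite cone by conditional independences, which are polynomial equations. Hence $\Theta(G)$ is the set of positive definite matrices in $\mathcal V(G)$.

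Call $H$ *tight* if it has $s$ edges and $\mathcal V(H)=\mathcal V(G^*)$. A tight graph satisfies $\Theta(H)\subseteq\Theta(G^*)$, and by (F1) it has the same d-separations as $G^*$.

A *factor* of a positive definite $\Theta$ is a square matrix $Q$ with $QQ^{\mathsf T}=\Theta$. Since $Q$ is invertible, its diagonal can be made positive by permuting columns and changing their signs. Its off-diagonal support is then a directed graph.

**Lemma 2.** *Under Assumption 1, there are $\gamma>0$ and a bounded neighborhood $\mathcal U$ of $\Theta^*$ in the positive definite cone with the following property. Every factor $Q$ of a matrix in $\mathcal U$ has at least $d+s$ entries of modulus at least $\gamma$. If $Q$ has positive diagonal and exactly $d+s$ nonzero entries, its graph is tight.*

*Proof.* We begin with a standard dimension count. If $\Theta^*\in\Theta(H)$ and $|E(H)|\le s$, Assumption 1 gives
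$$d+s=\dim\mathcal V(G^*)\le\dim\mathcal V(H)\le d+|E(H)|\le d+s.$$
By irreducibility, $H$ is tight. Thus every factor of $\Theta^*$ has at least $d+s$ nonzero entries.

Any sequence $Q^{(k)}$ with $Q^{(k)}Q^{(k)\mathsf T}\to\Theta^*$ is bounded, and its limit points are factors of $\Theta^*$. The first claim follows by compactness.

If the second claim failed in every neighborhood, there would be such a sequence with a fixed graph $H$ that has $s$ edges and is not tight. A limit point has at least $d+s$ nonzero entries, so it has the same support. Then $\Theta^*\in\Theta(H)$ and $H$ is tight, a contradiction. ∎

Let $\widetilde\Theta$ be the Gaussian maximum likelihood estimate in $\Theta(G^*)$. It exists and is unique when the sample covariance $\widehat\Sigma=n^{-1}\sum_kx^{(k)}x^{(k)\mathsf T}$ is positive definite, since it is obtained by regressing each node on its parents.

**Lemma 3.** *Under Assumption 1, the following hold asymptotically. No factor of $\widetilde\Theta$ has fewer than $d+s$ nonzero entries. The global minimizers of (1) are exactly the matrices $I-Q\operatorname{diag}(Q)^{-1}$, where $Q$ is a factor of $\widetilde\Theta$ with positive diagonal and $d+s$ nonzero entries. Their graphs are tight.*

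*Proof.* Put
$$\ell(\Theta)=\tfrac12\big(\operatorname{tr}(\widehat\Sigma\Theta)-\log\det(\widehat\Sigma\Theta)-d\big)=\tfrac12\sum_i(\nu_i-1-\log\nu_i)\ge0,$$
where the $\nu_i$ are the eigenvalues of $\widehat\Sigma\Theta$. Since $\widehat\Sigma^{-1}-\Theta^*=O_p(n^{-1/2})$, we have
$$\varepsilon_n:=\ell(\widetilde\Theta)\le\ell(\Theta^*)=O_p(1/n).$$
Moreover, $\ell(\Theta)\le\delta\le1$ implies $\|\Theta-\widehat\Sigma^{-1}\|=O_p(\sqrt\delta)$. In particular, $\widetilde\Theta\in\mathcal U$ asymptotically, and Lemma 2 gives the first claim.

Given $B$, let $\Omega$ be the diagonal matrix of mean squared residuals, and set $Q=(I-B)\Omega^{-1/2}$ and $\Theta=QQ^{\mathsf T}$. This $\Omega$ minimizes $\ell$ for the given $B$. Up to a constant, which we drop, $\mathcal L(B;\mathbf x)=\ell(\Theta)$.

Every matrix listed in the lemma has score at most $\varepsilon_n+\lambda_ns$. The list is nonempty, because $\widetilde\Theta\in\Theta(G^*)$. It suffices to show that every $B$ with score at most $\varepsilon_n+\lambda_ns$ is listed and has exactly that score. All bounds below are uniform over such $B$.

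We have $\ell(\Theta)=o_p(1)$, so $\Theta\to\Theta^*$ in probability. On $\mathcal U$, the entries of $Q$ are bounded by a constant $M$, and $|Q_{ij}|=Q_{jj}|B_{ij}|\le M|B_{ij}|$ for $i\ne j$. By Lemma 2, we can select $s$ entries of $B$ with modulus at least $\gamma/M\ge\tau_n$. Each contributes exactly $\lambda_n$ to the score.

The remaining values of $\rho_n$ sum to at most $\varepsilon_n/\lambda_n$, which is asymptotically less than one. So the remaining entries of $B$ are smaller than $\tau_n$ in modulus. If $\eta$ is the sum of their moduli, then (2) gives
$$\ell(\Theta)+\lambda_n\eta/\tau_n\le\varepsilon_n.\tag{3}$$
Hence $\eta=o_p(n^{-1/2})$ and $\|\Theta-\widehat\Sigma^{-1}\|=O_p(n^{-1/2})$.

Set the unselected off-diagonal entries of $Q$ to zero, obtaining a factor of a matrix $\Theta^\circ$ with $\|\Theta^\circ-\Theta\|=O(\eta)$. By Lemma 2, the graph of this factor is tight. Therefore $\Theta^\circ\in\Theta(G^*)$ and $\ell(\Theta^\circ)\ge\varepsilon_n$.

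On the segment from $\Theta$ to $\Theta^\circ$, the gradient $\nabla\ell(\Theta')=\frac12(\widehat\Sigma-\Theta'^{-1})$ is $O_p(n^{-1/2})$. Together with (3), this yields
$$\varepsilon_n\le\ell(\Theta^\circ)\le\varepsilon_n-\eta\big(\lambda_n/\tau_n-O_p(n^{-1/2})\big).$$
By (2), the bracket is asymptotically positive. Thus $\eta=0$ and $\Theta=\Theta^\circ=\widetilde\Theta$, as required. ∎

### B.2 The Structure of Tight Graphs

**Lemma 4.** *Let $H$ be tight, and let $D$ be any output of the procedure in Section 4.*

*(a) Each graph $\Gamma$ is chordal, and $D$ is a DAG Markov equivalent to $G^*$.*

*(b) Let $Q\in L(H)$ and $W\in L(D)$ be factors of the same positive definite matrix. For each strongly connected component $K$ of $H$,*
$$\sum_{k\in K}Q_kQ_k^{\mathsf T}=\sum_{k\in K}W_kW_k^{\mathsf T}.\tag{4}$$

*(c) Every node on a cycle of $H$ belongs to $Z(G^*)$.*

*Proof.* Write $i\prec k$ if $i$ is an ancestor of $k$ in $H$ and $k$ is not an ancestor of $i$. Step 1 below follows the reasoning of Richardson [12]; see also [3].

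**Step 1: skeleton and colliders.** By (F1), no set separates a linked pair. An unlinked pair $i,j$ is separated by
$$S_{ij}=\mathrm{An}_H(\{i,j\})\setminus\{i,j\}.$$
Since $H$ and $G^*$ have the same d-separations, the linked pairs form the skeleton of $G^*$. By the definition of a link, one node of a linked pair is an ancestor of the other in $H$.

An unshielded triple $i-k-j$ of a DAG is a collider exactly when $k$ lies outside a given separating set of $i$ and $j$. Using $S_{ij}$, we obtain
$$\text{an unshielded triple }i-k-j\text{ is a collider of }G^*\iff i\prec k\text{ and }j\prec k.\tag{5}$$

Fix a component $K$, with $P$ and $\Gamma$ as in Section 4. Each family $\mathrm{fa}_H(k)$ with $k\in K$ is a clique of $\Gamma$. In particular, $\Gamma[K]$ is connected, and each node of $P$ has a neighbor in $K$.

If $i\prec k\in K$ and $i,k$ are linked, then $i\in P$. Indeed, the node whose family witnesses the link is both an ancestor and a descendant of $k$, so it lies in $K$.

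**Step 2: $\Gamma$ is chordal.** Suppose that $\Gamma$ has a chordless cycle of length at least four. Since $P$ is a clique, the cycle has at most two nodes in $P$, and each of its nodes has a neighbor on the cycle that lies in $K$. No $k\in K$ satisfies $k\prec v$ for a node $v\in P\cup K$. By (5), no three consecutive nodes of the cycle form a collider of $G^*$.

If all edges of the cycle belong to the skeleton of $G^*$, then its last node in a topological order of $G^*$ is such a collider, a contradiction.

Otherwise, exactly one edge of the cycle joins unlinked nodes $a,a'\in P$. The rest of the cycle is a path in $G^*$ without colliders and with interior in $K$. The set $S_{aa'}$ is disjoint from $K$, so it does not block this path. This contradicts the fact that $S_{aa'}$ separates $a$ and $a'$.

**Step 3: proof of (a) and (b).** Edges of $D$ follow $\prec$ between components and the search order within components. Hence $D$ is acyclic. By Step 1, its skeleton consists of the linked pairs.

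By (F3), $\mathrm{pa}_D(k)$ is a clique of $\Gamma$ for $k\in K$. So two nonadjacent parents $i,j$ of $k$ both lie in $P$, and satisfy $i,j\prec k$. Conversely, a neighbor $i\prec k$ is a parent of $k$ in $D$. By (5) and (F2), $D$ is Markov equivalent to $G^*$.

For (b), let $Y$ have precision matrix $QQ^{\mathsf T}$, so that $Q^{\mathsf T}Y$ has identity covariance. Let $A$ be closed under taking parents in $H$. The columns of $Q$ indexed by $A$ are supported in $A$, so $Q_{AA}^{\mathsf T}Y_A$ has identity covariance. Hence $\sum_{k\in A}Q_kQ_k^{\mathsf T}$ is the precision matrix of $Y_A$, padded with zeros.

Every parent in $D$ is an ancestor in $H$, so $A$ is also closed under taking parents in $D$. The same statement therefore holds for $W$. Apply it to $A=\mathrm{An}_H(K)$ and $A=\mathrm{An}_H(K)\setminus K$, and subtract to get (4).

**Step 4: nested edges inside a component.** Let $k_1,\dots,k_m$ be the nodes of $K$ in search order. By (F3), the latest node of an induced path of $\Gamma$ is one of its endpoints.

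For $a\in P$, take a shortest path from $a$ to $k_1$ in $\Gamma[K\cup\{a\}]$. Any interior node would be later than both endpoints, so the path is a single edge. Hence
$$\mathrm{pa}_D(k_1)=P.\tag{6}$$

For $k\in K\setminus\{k_1\}$, the latest node of a shortest path from $k$ to $k_1$ in $\Gamma[K]$ is $k$. So $k$ has a $D$-parent in $K$. Let $u(k)$ be its latest $D$-parent. Since $\mathrm{pa}_D(k)$ is a clique, we have $\mathrm{pa}_D(k)\subseteq\mathrm{fa}_D(u(k))$. Thus the edges $u(k)\to k$ are nested, and they form a tree on $K$ rooted at $k_1$.

Fix $t\ge2$. Let $S=\mathrm{pa}_D(k_t)$, and let $T$ consist of $k_t$ and its $D$-descendants in $K$. We claim that
$$\text{every }\Gamma\text{-neighbor of a node in }T\text{ lies in }S\cup T.\tag{7}$$
Later neighbors lie in $T$ by definition, and the earlier neighbors of $k_t$ form $S$. Any other node $k\in T$ has a parent in $T$, which is either $u(k)$ or a parent of $u(k)$. So $u(k)\in T$. Induction along the order gives $\mathrm{pa}_D(k)\subseteq\mathrm{fa}_D(u(k))\subseteq S\cup T$, proving (7).

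**Step 5: proof of (c) when $P\ne\emptyset$.** Let $m\ge2$ and $p=|P|\ge1$. We show that
$$|\mathrm{pa}_D(k_t)|>p\qquad(t\ge2).\tag{8}$$
By (6), every tree path from $k_1$ to another node is then raised, so $K\subseteq Z_0(D)\subseteq Z(G^*)$.

Suppose that $t\ge2$ is the first index violating (8). Take $S$ and $T$ as in Step 4, so that $|S|\le p$. Put $J=\{k_1,\dots,k_{t-1}\}$.

For nonempty $J'\subseteq J$, the first node of $J'$ has at least $p$ parents in $D$, none of them in $J'$. Therefore
$$\Big|\bigcup_{k\in J'}\mathrm{fa}_D(k)\setminus S\Big|\ge|J'|.$$
By Hall's theorem, the submatrix $W_{S^c,J}$ has full column rank for all $W\in L(D)$ outside a proper algebraic subset.

The image of that subset under $W\mapsto WW^{\mathsf T}$ has a Zariski closure of dimension less than $d+s$. It cannot contain $\Theta(H)$, because $H$ is tight. Since $\Theta(H)\subseteq\Theta(D)$, we can choose invertible $Q\in L(H)$ and $W\in L(D)$ such that $QQ^{\mathsf T}=WW^{\mathsf T}$ and $W_{S^c,J}$ has full column rank.

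The set $T$ is a nonempty proper subset of the strongly connected set $K$. So some $c\in K\setminus T$ has an $H$-parent in $T$. The $H$-families of the nodes in $T\cup\{c\}$ are cliques of $\Gamma$ that meet $T$. By (7), they lie in $S\cup T$. The corresponding $|T|+1$ columns of $Q$ are linearly independent. Some nonzero combination $z$ of them therefore vanishes on $T$, and so is supported in $S$.

By (4), the columns indexed by $K$ have the same span in $Q$ and in $W$. Write $z=\sum_r\alpha_rW_{k_r}$, and let $r$ be the largest index with $\alpha_r\ne0$. By triangularity, $z_{k_r}\ne0$. So $k_r\in S$, which forces $r<t$. Thus $z$ is a nontrivial combination of the columns indexed by $J$ that vanishes outside $S$. This contradicts the full column rank of $W_{S^c,J}$, and proves (8).

**Step 6: proof of (c) when $P=\emptyset$.** If $m=2$, the two columns indexed by $K$ are supported in $K$, and a rotation of them sets a prescribed entry to zero. Then $\dim\mathcal V(H)<d+s$, contradicting tightness. So a component containing a cycle has $m\ge3$.

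For any $v\in K$, the graph $\Gamma-v$ is connected. Indeed, every other node has a directed path in $H[K]-v$ to a parent of $v$, and the parents of $v$ form a clique.

It follows that $k_t$ has at least two $D$-parents for each $t\ge3$. Otherwise, by (7), its only parent would separate $T$ from $k_1$ or from $k_2$. In particular, $u(k_t)\ne k_1$, so the tree path to $k_t$ passes through $k_2$. Since $\mathrm{pa}_D(k_2)=\{k_1\}$, the tree path from $k_2$ to $k_t$ is raised. Hence $K\setminus\{k_1\}\subseteq Z_0(D)$.

The search may start at any node of $K$. Running it from two different nodes gives $K\subseteq Z(G^*)$. ∎

### B.3 Cycles along a Raised Path

We now construct cyclic factors. Rotating columns to change a support is the idea of Ghassami et al. [6], and the case $m=1$ below is one of their parent exchanges.

**Lemma 5.** *Let $D$ be a DAG with $s$ edges and a raised path $i_0\to\cdots\to i_m$. Suppose that $\Theta\in\Theta(D)$ has no factor with fewer than $d+s$ nonzero entries. Then $\Theta$ has a factor with positive diagonal and $d+s$ nonzero entries in whose graph $i_{m-1}$ and $i_m$ are strongly connected.*

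*Proof.* Let $W\in L(D)$ be the factor of $\Theta$ with positive diagonal. Put $P=\mathrm{pa}(i_0)$, $p=|P|$, and $J=\{i_0,\dots,i_m\}$. Note that $P\cap J=\emptyset$.

We transform the columns indexed by $J$ orthogonally. We maintain a set $F\subseteq P\cup J$ and $|F|-p$ *active* columns supported in $F$. Initially $F=\mathrm{fa}(i_0)$, and $W_{i_0}$ is active. There are two operations.

- **Insert $i_t$**, allowed when $F=\mathrm{pa}(i_t)$. Make $W_{i_t}$ active and add $i_t$ to $F$.
- **Delete $v\in F$**, allowed when $|F|\ge p+2$. Rotate the active columns so that all but one vanish in row $v$. Retire that one column with *label* $F$, and then remove $v$ from $F$.

For $t=1,\dots,m$, delete nodes until $F=\mathrm{pa}(i_t)$, and then insert $i_t$. This is possible because the edges are nested and $|\mathrm{pa}(i_t)|\ge p+1$. Finally, delete nodes until $F$ is a set $F_{\rm end}$ of size $p+1\ge2$ containing $i_{m-1}$ and $i_m$. Retire the last active column with label $F_{\rm end}$.

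Each retired column is supported in its label. The size of $F$ starts and ends at $p+1$, so it rises from $r-1$ to $r$ as often as it falls from $r$ to $r-1$. Thus the sizes of the labels sum to $\sum_t|\mathrm{fa}(i_t)|$. The new factor $Q$ has at most $d+s$ nonzero entries, hence exactly $d+s$. In particular, the support of each retired column equals its label.

The block $Q_{JJ}$ is $W_{JJ}$ times an orthogonal matrix, so it is invertible. Permute the columns within $J$ and change signs to make the diagonal positive. Let $H$ be the resulting graph.

Let $A$ be the set of ancestors in $H[J]$ of any one node of $J$. The columns indexed by $A$ are supported in $P\cup A$. Let $F'$ be the label of the last of them to be retired. Each of the others is nonzero at its deleted node, and a deleted node occurs in no later label. Hence
$$p+|A|\ge|F'|+|A|-1.$$
The only label of size at most $p+1$ is $F_{\rm end}$. So $F_{\rm end}\subseteq P\cup A$, and $A$ contains both $i_{m-1}$ and $i_m$. In particular, each of these two nodes is an ancestor of the other. ∎

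### B.4 Completion of the Proofs

We work on the event of Lemma 3.

**Proof of Theorem 2.** Let $D$ be Markov equivalent to $G^*$. Then $\widetilde\Theta\in\Theta(D)$. Its factor in $L(D)$ has at most $d+s$ nonzero entries, hence exactly $d+s$. Lemma 3 gives (a).

The graph $H$ of a minimizer is tight, so Lemma 4(a) gives the first statement in (b). A node $k$ on no cycle forms a component $K=\{k\}$. By (6) its parents are unchanged, and by (4) the two factors with positive diagonal have the same column $k$. This proves (b).

Necessity in (c) is Lemma 4(c). For sufficiency, note that every initial segment of a raised path with at least one edge is raised. Hence each node of $Z(G^*)$ is one of the last two nodes of a raised path in an equivalent DAG. Apply Lemma 5 to $\widetilde\Theta$, and then Lemma 3. ∎

**Proof of Theorem 1.** By Lemma 1, $Z(G^*)$ is empty exactly when $G^*$ has no covered triangle. If it is empty, Theorem 2(c) shows that every minimizer is acyclic, and parts (a) and (b) of that theorem identify their graphs. Otherwise, Theorem 2(c) gives a cyclic minimizer. ∎

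**Proof of Corollary 1.** Both added terms are nonnegative and vanish on DAGs. By Theorem 2(a), the new minimizers are the minimizers of (1) at which the added term vanishes. By Theorem 2(b), it remains to show that a cyclic tight graph $H$ has a cycle of length two or three.

Suppose that $H$ has no 2-cycle. Its $s$ edges then join $s$ distinct linked pairs, so every linked pair is joined by an edge of $H$. A shortest directed cycle has no chord in $H$, and therefore none in the graph $\Gamma$ of its component. By Lemma 4(a), it has length three. ∎

## Appendix C: Proof of Lemma 1

Let $G'$ be obtained from $G$ by reversing a covered edge $x\to y$, and put $C=\mathrm{pa}_G(x)$. In $G'$ we have $\mathrm{pa}(y)=C$ and $\mathrm{pa}(x)=C\cup\{y\}$. Other parent sets are unchanged.

Consider a raised path of $G$. If it avoids $x$ and $y$, it is raised in $G'$. Otherwise, since $x\to y$ is the only nested edge into $y$, the path meets $\{x,y\}$ in one segment. This segment is $x$, or $x\to y$, or $y$ alone at the start of the path.

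*Case $C=\emptyset$.* The path starts at $y$, whose only parent is $x$, and its next node has parents $\{x,y\}$. Replacing $y$ by $x$ gives a raised path of $G'$ whose first node has $y$ as its only parent.

*Case $C\ne\emptyset$.* The edge $y\to x$ is a raised path of $G'$, so $x,y\in Z_0(G')$. If the segment is followed by a node that is not a child of $x$, replace the segment by $y$. Otherwise replace it by $y\to x$. The resulting edges are nested in $G'$.

The new path is also raised. If the segment has a predecessor, it starts at $x$, so $|C|$ exceeds the in-degree of the first node. If it has none, the new first node $y$ has $|C|$ parents, and every later node has more. If the old first node had only one parent, the new first node has the same single parent.

In both cases $Z_1(G)\subseteq Z_1(G')$. By symmetry and (F2), $Z_1$ is constant on the equivalence class, so $Z(G)\subseteq Z_1(G)$. The two cases also show that a node can leave $Z_0$ in a reversal only by losing all its parents. Hence every node of $Z(G)\setminus Z_0(G)$ is parentless in some equivalent DAG.

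Conversely, let $a\in Z_1(G)$ be parentless in an equivalent DAG $D$. Then $a\in Z_1(D)\setminus Z_0(D)$, so $a$ is the only parent of the first node $y$ of a raised path in $D$. The edge $a\to y$ is covered. By the first case, reversing it puts $a$ on a raised path.

Finally, $Z_0(G)\subseteq Z(G)\subseteq Z_1(G)$, and the two outer sets are empty exactly when $G$ has no covered triangle. ∎

## Appendix D: Proof of Proposition 1

We use the following result [11]. If $\Theta^*$ is faithful to $G^*$ and belongs to $\Theta(G)$ for a DAG $G$, then $G$ has at least $s$ edges, with equality only if it is Markov equivalent to $G^*$. We keep the notation of the proof of Lemma 3.

**Proof of part (a).** Let $G^*$ have all edges $a_i\to b_j$ for $1\le i,j\le m$, with all weights and noise variances equal to one.

Condition on a set that contains $\beta$ of the $b$-nodes and omits $\alpha$ of the $a$-nodes. The omitted $a$-nodes have conditional precision matrix $I+\beta\mathbf 1\mathbf 1^{\mathsf T}$. So distinct nodes outside the set have conditional covariances
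$$\operatorname{Cov}(a,a')=-\frac{\beta}{1+\alpha\beta},\qquad \operatorname{Cov}(a,b)=\frac1{1+\alpha\beta},\qquad \operatorname{Cov}(b,b')=\frac{\alpha}{1+\alpha\beta}.$$
These vanish exactly when the corresponding d-separation holds. Hence the distribution is faithful.

Let $U$ be the orthogonal Haar matrix of order $m=2^r$. Its first column is constant, and its other columns have $mr$ nonzero entries in total. Then
$$\begin{pmatrix}I&-\mathbf 1\mathbf 1^{\mathsf T}\\0&I\end{pmatrix}\begin{pmatrix}I&0\\0&U\end{pmatrix}=\begin{pmatrix}I&-\sqrt m\,\mathbf 1e_1^{\mathsf T}\\0&U\end{pmatrix}$$
is a factor of $\Theta^*$ with $3m+mr$ nonzero entries. After a column permutation, it gives a graph with $m(r+1)<m^2$ edges.

Minimizers exist when $\widehat\Sigma$ is positive definite, because $\ell(QQ^{\mathsf T})+\lambda_n\|Q\|_0$ has compact sublevel sets. Each minimizer satisfies
$$\ell(\Theta)+\lambda_n\|B\|_0\le\ell(\Theta^*)+\lambda_nm(r+1).$$
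So asymptotically it has at most $m(r+1)$ edges, and $\Theta\to\Theta^*$ in probability. The models of the finitely many DAGs with fewer than $m^2$ edges are closed in the positive definite cone and do not contain $\Theta^*$. Therefore the minimizers are asymptotically cyclic. ∎

**Proof of part (b).** The maximum likelihood fit of $G^*$ has score at most $\varepsilon_n+\lambda_ns$. Uniformly over all $B$ with such a score, we have $\|B\|_0\le s$ asymptotically, $\Theta-\Theta^*=o_p(1)$, and $h(B)=o_p(1)$.

It suffices to show that any deterministic sequence with $\|B\|_0\le s$, $\Theta\to\Theta^*$, and $h(B)\to0$ eventually consists of DAGs Markov equivalent to $G^*$. This also shows that the fit of $G^*$ attains the minimum.

If a directed cycle of length $k$ has weight product $w$, then $h(B)\ge w^2/k!$. So all cycle products tend to zero, and the permutation expansion of the determinant gives $\det(I-B)\to1$. Consequently
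$$\prod_jQ_{jj}=\frac{(\det\Theta)^{1/2}}{|\det(I-B)|}$$
is bounded away from zero. Since $Q$ is bounded, so is each $1/Q_{jj}$.

Every subsequence thus has a further subsequence along which $(B,\Omega)$ converges to a representation $(B^\infty,\Omega^\infty)$ of $\Theta^*$ with $h(B^\infty)=0$. The graph of $B^\infty$ is a DAG, so it has at least $s$ edges. The support of $B$ eventually contains that of $B^\infty$ and has at most $s$ elements. The two supports therefore coincide and form a DAG Markov equivalent to $G^*$. ∎

## Appendix E: Proof of Proposition 2

Put $q=1-\pi$. For $i<j$ and $a=i-1$, the probability that $i\to j$ is a covered edge with $|\mathrm{pa}(i)|=p$ is
$$\binom ap\pi^{2p}q^{2(a-p)}\cdot\pi q^{j-i-1}.$$
The last factor sums to at most one over $j$. Summing over $a$, the expected number of such edges is at most
$$c_p=\frac{\pi^{2p}}{(1-q^2)^{p+1}}=\frac{\pi^{p-1}}{(2-\pi)^{p+1}}.$$
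The first bound follows from $\sum_{p\ge1}c_p=1/\big(2(1-\pi)(2-\pi)\big)$.

Let $N_j$ count the paths of nested edges that start at $j$ and whose nodes all have at least two parents, including the path consisting of $j$ alone. We claim that, given the parent sets of nodes $1,\dots,j$ with $|\mathrm{pa}(j)|=r\ge2$, the conditional expectation of $N_j$ is at most $r$.

We use backward induction on $j$. For $j'>j$, the probability that $j\to j'$ is a nested edge with $|\mathrm{pa}(j')|=b+1$ is at most $\pi q^{j'-j-1}\binom rb\pi^bq^{r-b}$. Summing over $j'$ and $b\ge1$, the conditional expectation of $N_j$ is at most
$$1+\sum_{b\ge1}\binom rb\pi^bq^{r-b}(b+1)\le1+2r\pi\le r.$$
This proves the claim.

Every raised path begins with a covered edge $i\to j$ with $p=|\mathrm{pa}(i)|\ge1$. The raised paths beginning with this edge contribute at most $2+N_j$ nodes to $Z_1(G^*)$, and $j$ has $p+1$ parents. By Lemma 1 and $\pi\le1/4$,
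$$\mathbb E\,|Z(G^*)|\le\sum_{p\ge1}(p+3)c_p\le\frac{16}{49}\sum_{p\ge1}\frac{p+3}{7^{p-1}}=\frac{100}{63}<1.6.\qquad∎$$
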